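# A Short Derivation of the Stackelberg Equilibrium in Energy Efficient Two-Tier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a macro cell shares spectrum with small cells, its transmit power determines which of them stay on its carrier. Haddad, Wiecek, Habachi and Hayel modeled this as a Stackelberg game with bits-per-joule utilities, no power caps and no interference between small cells. They gave a five-step procedure for the equilibrium. We give a short, self-contained proof of their result, under their assumption that the leader's first-order equation always has a unique positive root. Their further assumption on derivatives at the origin is not needed. The procedure requires small corrections, and an exact example shows that it can fail as printed. We prove the corrected statement, which covers every case in which the printed output is an equilibrium. The proof replaces the boundary cases by a one-sided constraint, and it also covers deviations of the leader to several carriers at once.

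## I. Introduction

A small cell that reuses a carrier of the macro cell both suffers and causes interference. If the macro cell raises its power, the small cell either raises its own or moves to another carrier. An energy efficient macro cell must therefore weigh the cost of sharing a carrier against the cost of clearing it.

Energy efficient power control games go back to Goodman and Mandayam [1]. Meshkati *et al.* [2] showed that a multi-carrier user facing fixed interference needs only one carrier. Lasaulce *et al.* [3] introduced a leader into the single-carrier game and derived its first-order equation. The game with one follower was treated in [4] for two carriers and in [5] for any number of carriers. Both papers contain the idea of raising the leader's power just enough to drive the follower away. The game with many followers is the subject of [6], whose main result (Proposition 2 there) computes the equilibrium of a dense network. We know of no other proof of that result.

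The proof in [6] differentiates the leader's SINR, treats two boundary cases, and checks the followers' incentives from the closed formulas. It considers only single-carrier allocations of the leader, and it does not examine the candidates that the procedure discards.

In this paper we use the following observation. Keeping exactly $l$ followers on a carrier confines the leader's power to an interval, but *the upper end of that interval can be ignored*. Beyond it another follower leaves, which only helps the leader. Each candidate power is then the larger of two explicit numbers, and the best candidate automatically lies in its interval. One inequality, summed over the carriers, shows that no allocation does better.

Two ingredients are borrowed. The summation over carriers is the device used in [2] for fixed interference. Solving one optimization problem for each follower response is standard in commitment games [7]. The proofs, given in the Appendix, rely on no result from these papers.

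## II. System Model

The model is that of [6]. There are $K\ge2$ carriers, one macro cell (the leader, player $0$) and $F$ small cells (the followers, $i=1,\dots,F$). Player $n$ chooses a nonzero power vector $\mathbf p_n=(p_n^1,\dots,p_n^K)\in[0,\infty)^K$. On carrier $k$ it has direct gain $g_n^k$ and interference gain $h_n^k$. With noise variance $\sigma^2>0$, the signal-to-interference-plus-noise ratios (SINRs) are

$$
\gamma_0^k=\frac{g_0^kp_0^k}{\sigma^2+\sum_{i=1}^F h_i^kp_i^k},\qquad
\gamma_i^k=\frac{g_i^kp_i^k}{\sigma^2+h_0^kp_0^k}.
$$

All gains are positive, except that Section V sets $h_i^k=0$ for the followers. We call $g_i^k/(\sigma^2+h_0^kp_0^k)$ the *effective gain* of follower $i$ on carrier $k$.

Let $B_n$ and $S_n\ne B_n$ be the carriers with the largest and second largest $g_n^k$, with ties broken arbitrarily. Put $\theta_i=g_i^{B_i}/g_i^{S_i}\ge1$.

## III. Network Energy-Efficiency Analysis

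Player $n$ has rate $R_n>0$ and utility

$$
u_n=R_n\,\frac{\sum_{k}f(\gamma_n^k)}{\sum_k p_n^k}.
$$

The packet success rate $f:[0,\infty)\to[0,1]$ has the properties usual in this model [2], [6]. It is continuous, strictly increasing and differentiable on $(0,\infty)$, with $f(0)=0$. It is sigmoidal, meaning convex up to some positive point and concave afterwards. The equation

$$
xf'(x)=f(x)\tag{1}
$$

has a unique positive root, denoted by $\gamma^*$.

## IV. The Game Theoretic Formulation

The leader commits to $\mathbf p_0$, and the followers then respond. Call a profile *admissible* if every follower plays a best response to $\mathbf p_0$. A (Stackelberg) *equilibrium* is an admissible profile that maximizes $u_0$ among all admissible profiles. Thus no deviation profits the leader, whichever best responses the followers choose after it.

## V. Sparse Network Model

In a sparse network the leader receives no interference: $h_i^k=0$ for all $i\ge1$. For completeness we include this easy case, which is Proposition 1 of [6].

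**Proposition 1.** *In the sparse model the following profile is an equilibrium. Each player uses one carrier, with the power that gives it SINR $\gamma^*$. The leader uses $B_0$. Follower $i$ uses $S_i$ if*

$$
B_i=B_0\quad\text{and}\quad\theta_i<1+\gamma^*h_0^{B_0}/g_0^{B_0},
$$

*and uses $B_i$ otherwise. If $B_i=B_0$ and equality holds instead, it may use either.*

## VI. Dense Network Model

Now all gains are positive. Two additional assumptions are made in [6]. We do not use the first, (A1), which concerns $f'(0^+)$ and $f''(0^+)$. We keep the second, with its original label.

**(A2)** For every $a>0$, the equation

$$
(x-ax^2)f'(x)=f(x)\tag{2}
$$

has exactly one positive root $x_a$.

We also put $x_0=\gamma^*$. Since $f(x_a)>0$ and $f'\ge0$, equation (2) forces

$$
ax_a<1\quad\text{and}\quad f'(x_a)>0.\tag{3}
$$

For each carrier $k$, list the followers with $B_i=k$ as $i(k,1),\dots,i(k,F(k))$, in order of nonincreasing $\theta_i$. Define

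$$
t_l^k=\frac{\sigma^2(\theta_{i(k,l)}-1)}{h_0^k},\qquad
\eta_{k,l}=\sum_{j=1}^l\frac{h_{i(k,j)}^k}{g_{i(k,j)}^k},
$$

with $t_0^k=\infty$, $t_{F(k)+1}^k=0$ and $\eta_{k,0}=0$. The thresholds $t_l^k$ are nonincreasing in $l$. They mark the leader powers at which followers leave: for $i=i(k,j)$,

$$
\frac{g_i^k}{\sigma^2+h_0^kp}-\frac{g_i^{S_i}}{\sigma^2}
\quad\text{has the sign of}\quad t_j^k-p.\tag{4}
$$

For $0\le l\le F(k)$ and $p>0$, let $\Pi(k,l,p)$ be the profile in which each player uses a single carrier, as follows.

| Player | Carrier | Power |
|---|---|---|
| leader | $k$ | $p$ |
| $i=i(k,j)$ with $j\le l$ | $k$ | $\gamma^*(\sigma^2+h_0^kp)/g_i^k$ |
| $i=i(k,j)$ with $j>l$ | $S_i$ | $\gamma^*\sigma^2/g_i^{S_i}$ |
| $i$ with $B_i\ne k$ | $B_i$ | $\gamma^*\sigma^2/g_i^{B_i}$ |

In this profile the leader's utility is

$$
U_l^k(p)=\frac{R_0}{p}\,f\!\left(\frac{g_0^kp}{\sigma^2+\gamma^*\eta_{k,l}(\sigma^2+h_0^kp)}\right).\tag{5}
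$$

**Proposition 2.** *Consider the dense model under (A2). For each $k$ and each $0\le l\le F(k)$, let $a=\gamma^*\eta_{k,l}h_0^k/g_0^k$ and put*

$$
q_l^k=\frac{\sigma^2(1+\gamma^*\eta_{k,l})\,x_a}{g_0^k(1-ax_a)},\qquad
P_l^k=\max\{q_l^k,\,t_{l+1}^k\},\qquad
W_l^k=U_l^k(P_l^k).
$$

*Let $W=\max_{k,l}W_l^k$. Then $\Pi(k,l,p)$ is an equilibrium if and only if $W_l^k=W$ and $p=P_l^k$. In that case $p<t_l^k$.*

In particular, there is always an equilibrium in which every player uses one carrier.

We now recall the five-step procedure of [6]. Its quantities $\gamma^{**}_{k,l}$, $\widetilde p_0^k(l)$, $\widehat p_0^k(l)$, $V_0^k(l)$ and $\widehat V_0^k(l)$ are, in this order, our $x_a$, $q_l^k$, $t_l^k$, $U_l^k(q_l^k)$ and $U_{l-1}^k(t_l^k)/R_0$.

- Steps 1 and 2 sort the followers and solve (2).
- Step 3 lets $F^*(k)$ be the largest $l$ with
$$
\theta_{i(k,l)}>\frac{g_0^k+h_0^kx_a}{g_0^k(1-ax_a)}.
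$$
The right side equals $1+h_0^kq_l^k/\sigma^2$, so the test reads $q_l^k<t_l^k$. Each pair $(k,l)$ with $l\le F^*(k)$ receives the power $q_l^k$ and the value $U_l^k(q_l^k)$.
- Step 4 adjusts the pairs with $l<F^*(k)$. A power below $t_{l+1}^k$ is *raised* to $t_{l+1}^k$, with new value $\widehat V_0^k(l+1)$. A power above $t_l^k$ is *lowered* to $t_l^k$, with new value $\widehat V_0^k(l)$.
- Step 5 picks a pair $(k,l)$ of greatest value and returns $\Pi(k,l,p)$, where $p$ is the power of that pair.

Read literally, the procedure can fail (Section VII). We correct it as follows.

**(C1)** The index $l=0$ is allowed, with the conventions above, and the missing factor $R_0$ is restored in $\widehat V_0^k$.

**(C2)** Step 4 is also applied to $l=F^*(k)$.

**(C3)** Ties in Step 5 are resolved in favor of a pair that was not lowered.

The proof in [6] already adjusts the power of whichever pair is selected, so (C2) appears to be intended there. The reason for (C3) is that a lowered pair is credited with $U_{l-1}^k(t_l^k)$, while its profile earns only $U_l^k(t_l^k)$.

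**Corollary 1** (Proposition 2 of [6], corrected). *In the dense model under (A2), the procedure with (C1)–(C3) returns an equilibrium. Its possible outputs are exactly the equilibria in Proposition 2.*

Every output of the uncorrected procedure also has the form $\Pi(k,l,p)$. Whenever such an output is an equilibrium, it is therefore an output of the corrected procedure as well. The corrections lose no valid case of the original statement.

## VII. Numerical Illustration

Take $f(x)=x^2/(1+x^2)$. Equation (2) becomes $x^2+2ax=1$, so (A2) holds with $x_a=\sqrt{1+a^2}-a$, and $\gamma^*=1$. Assumption (A1) of [6] also holds, because $f'(0^+)=0$. Let $K=2$, $F=1$, $\sigma^2=R_0=R_1=1$, and

$$
(g_0^1,g_0^2)=(1,\tfrac12),\qquad (g_1^1,g_1^2)=(1,\tfrac37),\qquad h_0^k=1,\qquad h_1^k=\tfrac34 .
$$

Then $t_1^1=4/3$, and there are three candidates.

| $(k,l)$ | $q_l^k$ | $U_l^k(q_l^k)$ | $P_l^k$ | $W_l^k$ |
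|---|---|---|---|---|
| $(1,0)$ | $1$ | $1/2$ | $4/3$ | $12/25$ |
| $(1,1)$ | $7/5$ | $1/7$ | $7/5$ | $1/7$ |
| $(2,0)$ | $2$ | $1/4$ | $2$ | $1/4$ |

Proposition 2 gives the equilibrium in which the leader uses power $4/3$ on carrier 1 and the follower uses power $7/3$ on carrier 2.

In the printed procedure, the pair $(1,1)$ fails the test of Step 3, since $7/5>4/3$. If $l=0$ is not allowed, no candidate remains. If it is allowed, then $F^*(1)=F^*(2)=0$, Step 4 does nothing, and the output is $\Pi(1,0,1)$. This profile puts the follower on carrier 2, with effective gain $3/7$, although carrier 1 offers $1/2$. It is not an equilibrium.

## VIII. Conclusion

Under (A2), the leader's equilibrium power in the dense two-tier game is the larger of an unconstrained optimum and the threshold that drives away the next follower. No upper constraint on this power has to be imposed. Consequently the cutoff $F^*(k)$ and the lowering step can be removed from the corrected procedure of [6]. Assumption (A1) is also unnecessary.

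## Appendix

We begin with two elementary lemmas. The first, together with its proof, is essentially Proposition 1 of [2].

**Lemma 1.** *Let $e^1,\dots,e^K>0$. A nonzero vector $\mathbf p\ge0$ maximizes $\sum_kf(e^kp^k)/\sum_kp^k$ if and only if every $k$ with $p^k>0$ satisfies $e^k=\max_me^m$ and $e^kp^k=\gamma^*$.*

*Proof.* The ratio $f(x)/x$ is nondecreasing where $f$ is convex, and it tends to $0$ at infinity. It therefore attains a maximum $c$, and by (1) it does so only at $\gamma^*$. Hence

$$
\sum_kf(e^kp^k)\le c\sum_ke^kp^k\le c\,\Big(\max_me^m\Big)\sum_kp^k ,
$$

with equality throughout exactly under the stated conditions. ∎

**Lemma 2.** *Assume (A2) and let $a\ge0$. The function $\varphi_a(x)=(1/x-a)f(x)$ is strictly increasing on $(0,x_a]$ and strictly decreasing on $[x_a,\infty)$.*

*Proof.* Since $x^2\varphi_a'(x)=(x-ax^2)f'(x)-f(x)$, the only zero of $\varphi_a'$ is $x_a$. We have $\varphi_a=\varphi_{a+1}+f$, so by (3) both $\varphi_a$ and $\varphi_a'$ are positive at $x_{a+1}$. As $\varphi_a(x)\le1/x\to0$, the derivative is negative at some later point. By the intermediate value property of derivatives, $\varphi_a'$ is positive before its only zero and negative after it. ∎

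### A. Proof of Proposition 1

The leader's utility does not depend on the followers, so Lemma 1 with $e^k=g_0^k/\sigma^2$ gives its allocation. This allocation divides each follower's effective gain on $B_0$ by $1+\gamma^*h_0^{B_0}/g_0^{B_0}$ and leaves the other effective gains unchanged. Lemma 1, applied to the effective gains, gives the stated responses. ∎

### B. Proof of Proposition 2

The argument $x$ of $f$ in (5) satisfies

$$
\frac1x-a=\frac{\sigma^2(1+\gamma^*\eta_{k,l})}{g_0^k\,p}.
$$

Thus $x$ increases strictly with $p$ and equals $x_a$ at $p=q_l^k$, and $U_l^k(p)$ is a positive constant times $\varphi_a(x)$. By Lemma 2,

$$
U_l^k(p)\le W_l^k\quad\text{for all positive }p\ge t_{l+1}^k,\tag{6}
$$

with equality only at $p=P_l^k$.

*No admissible profile gives the leader more than $W$.* Take any admissible profile and any carrier $k$ with $p=p_0^k>0$. Choose $l$ with $t_{l+1}^k\le p<t_l^k$, and let $i=i(k,j)$ with $j\le l$. Whatever the leader does elsewhere, the effective gain of $i$ on every other carrier is at most $g_i^{S_i}/\sigma^2$. By (4) and Lemma 1, follower $i$ therefore transmits on $k$ with SINR $\gamma^*$. These $l$ followers alone cause interference $\gamma^*\eta_{k,l}(\sigma^2+h_0^kp)$, so by (5) and (6),

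$$
R_0f(\gamma_0^k)\le p\,U_l^k(p)\le W p_0^k .
$$

Summing over the carriers that the leader uses gives $u_0\le W$.

*Every best candidate attains $W$.* Let $W_l^k=W$ and $p=P_l^k$. If $p\ge t_l^k$, then $l\ge1$, and (6) together with $\eta_{k,l-1}<\eta_{k,l}$ gives

$$
W_{l-1}^k\ge U_{l-1}^k(p)>U_l^k(p)=W,
$$

which is impossible. Hence $t_{l+1}^k\le p<t_l^k$. By (4), the profile $\Pi(k,l,p)$ puts each follower with $B_i=k$ on a carrier of largest effective gain. The same holds for the other followers, whose best carriers are free of interference. All followers have SINR $\gamma^*$, so the profile is admissible by Lemma 1. It gives the leader $W$ and is therefore an equilibrium.

*Converse.* If $\Pi(k,l,p)$ is an equilibrium, then $U_l^k(p)=W$. Admissibility, Lemma 1 and (4) give $p\ge t_{l+1}^k$. By (6), $W_l^k=W$ and $p=P_l^k$. ∎

### C. Proof of Corollary 1

After the corrected Step 4, a pair that was not lowered has power $P_l^k$ and value $W_l^k$. A lowered pair has value $U_{l-1}^k(t_l^k)$, which is at most $W$ by (6). By Proposition 2, every pair with $W_l^k=W$ satisfies $q_l^k\le P_l^k<t_l^k$, so it has $l\le F^*(k)$ and is not lowered. The greatest value in Step 5 is thus $W$, and under (C3) the eligible pairs are exactly those with $W_l^k=W$. ∎
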